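# The Approximation Threshold of Saving Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saving an outlier means changing its values as little as possible so that it has at least $\eta$ neighbors within distance $\varepsilon$ in an outlier-free dataset. Song, Gao, Huang and Wang (SIGMOD 2021) proved the problem NP-hard. They gave an approximation factor $c/(c-1)$ for outliers at distance at least $c\varepsilon$ from the data, and asked whether a fixed number of tuples makes the problem tractable. In this paper, we determine the approximation threshold for numerical attributes, for every fixed rational $c>1$ and every $L^p$ norm with $p$ a positive integer or $\infty$. Our results are: (1) for real-valued attributes under the Euclidean norm, assuming $\mathrm P\ne\mathrm{NP}$, a factor $\alpha$ is achievable in polynomial time if and only if $\alpha>c/\sqrt{c^2-1}$; (2) for real-valued attributes under the other norms, the threshold is given by a one-dimensional extremal problem, and it equals $c/(c-1)$ exactly when $p\in\{1,\infty\}$; (3) for finite attribute domains and finite $p$, the problem is NP-complete for every fixed number of tuples, and beating $c/(c-1)$ is NP-hard with only two tuples. The last result answers the question above.

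## 1 INTRODUCTION

An erroneous value can push a tuple out of its cluster. Song et al. [15] propose to repair such a tuple instead of discarding it. Their problem, DISC, asks for the cheapest adjustment that gives the outlier $\eta$ neighbors within distance $\varepsilon$. Their main theorem shows that the decision problem is NP-complete. It does not say how close to the optimum an efficient algorithm can get.

### 1.1 Approximation for Outlier Saving

The simplest repair replaces the outlier by the nearest tuple of the dataset. If every tuple is at least $c\varepsilon$ away from the outlier, this costs at most $c/(c-1)$ times the optimum. That is also the guarantee proved for the algorithm of [15, Proposition 6]. We know of no better guarantee in terms of $c$, and of no inapproximability result for DISC.

**Example 1.** *Consider the Euclidean plane with $\varepsilon=1$, $\eta=2$ and the outlier $t_o=(0,0)$. The dataset consists of $t_1$, $t_2$, $\frac95t_1$ and $\frac95t_2$, where $t_1,t_2$ have norm $c=5/4$. Each tuple has two neighbors, counting itself. Any adjustment cheaper than $5/4$ must be a neighbor of both $t_1$ and $t_2$.*

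*(a) Let $t_1,t_2=(1,\pm\frac34)$. Their common neighbors form a lens, and the optimum is its tip, of cost $1-\sqrt7/4\approx0.339$.*

*(b) Let $t_1,t_2=(\frac34,\pm1)$. Their only common neighbor is $(\frac34,0)$. Missing this point loses a factor $5/3=c/\sqrt{c^2-1}$.*

### 1.2 Flexible Adjustments versus Rigid Adjustments

The two cases of Example 1 are typical. In case (a) the adjustment is *flexible*. A small move from the optimum leads into the interior of the feasible region, and we show that a nearby feasible point can then be found efficiently in any dimension.

In case (b) the adjustment is *rigid*. It is the center of the smallest ball enclosing its neighbors, and in high dimension finding such a point is NP-hard. However, a rigid adjustment cannot be very cheap, since its neighbors surround it while all staying far from the outlier. The largest possible gain of a rigid adjustment over the nearest tuple turns out to be exactly the approximation threshold.

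### 1.3 Contribution

We define a quantity $\alpha_p(c)$ by an extremal problem on real random variables. For real-valued attributes, we prove that every smaller factor is NP-hard and that every larger factor is achievable in polynomial time (Theorem 2). Here $c>1$ is a fixed rational, and $p$ is a fixed positive integer or $\infty$.

| Attribute domains | Norm | Threshold | At the threshold |
|---|---|---|---|
| real | $L^2$ | $c/\sqrt{c^2-1}$ | NP-hard |
| real | $L^p$, $3\le p<\infty$ | $\alpha_p(c)<c/(c-1)$ | not settled |
| real | $L^1$, $L^\infty$ | $c/(c-1)$ | achievable |
| finite, even with two tuples | $L^p$, $p<\infty$ | $c/(c-1)$ | achievable |

For $c=5$, the value used as an illustration in [15], the Euclidean factor drops from $1.25$ to any constant above $5/\sqrt{24}\approx1.0206$. Without a separation assumption, no constant factor is achievable unless $\mathrm P=\mathrm{NP}$ (Corollary 3).

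We also settle the question of [15, Section 2.3] on a fixed number $n$ of tuples. With finite domains and finite $p$, the problem is NP-complete for every $n\ge1$ (Theorem 4).

## 2 PROBLEM STATEMENT

Section 2.1 recalls the problem. Section 2.2 defines the threshold and states the results, and Section 2.3 proves the hardness statements. The matching algorithm follows in Section 3.

### 2.1 Preliminaries on Outlier Saving

A tuple has $m$ numerical attributes, and input values are rationals written in binary. The distance is $\Delta(t,t')=\|t-t'\|$, where $\|\cdot\|$ is the $L^p$ norm for a fixed $p\in\{1,2,3,\dots\}\cup\{\infty\}$. For a nonempty set $r$ of $n$ tuples, the *$\varepsilon$-neighbors* of $x$ are
$$r_\varepsilon(x)=\{t\in r:\Delta(x,t)\le\varepsilon\}.$$
As in [15], the set $r$ is *outlier-free*, i.e., $|r_\varepsilon(t)|\ge\eta$ for all $t\in r$.

**Definition 1** (Outlier Saving [15]). *Given $r,\varepsilon,\eta$ and a tuple $t_o$ with $|r_\varepsilon(t_o)|<\eta$, an adjustment $x$ is feasible if $|r_\varepsilon(x)|\ge\eta$. DISC asks for a feasible $x$ of minimum cost $\Delta(t_o,x)$, denoted by $\mathrm{OPT}$. The decision problem asks whether $\mathrm{OPT}\le\delta$.*

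With *real domains*, $x$ ranges over $\mathbb R^m$. With *finite domains*, the input lists the allowed values of each attribute, including those in $r$ and $t_o$. After a translation, we always have $t_o=0$.

Let $N=\min_{t\in r}\|t\|$. An instance is *$c$-separated* if $N\ge c\varepsilon$, where $c>1$ is a fixed rational. Every tuple of $r$ is feasible, and every feasible $x$ is within $\varepsilon$ of some tuple. Hence
$$N-\varepsilon\le\mathrm{OPT}\le N, \tag{1}$$
and the nearest tuple achieves the factor $c/(c-1)$ in both domain models.

For $2\le p<\infty$, we use Clarkson's inequality [6], valid for both vectors and random variables:
$$\Big\|\frac{x+y}2\Big\|^p+\Big\|\frac{x-y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2. \tag{2}$$

### 2.2 Approximation Threshold

Let $W$ be a real random variable with finite support. Write $\|W\|_p=(\mathbb E|W|^p)^{1/p}$, and let $\|W\|_\infty$ be the maximum of $|W|$. A *center* of $W$ is a minimizer of $y\mapsto\|W-y\|_p$. For $p=1,2,\infty$, these are the medians, the mean and the midrange, respectively.

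**Definition 2** (Threshold).
$$\alpha_p(c)=\sup\Big\{\frac{\|W\|_p}{\mu}\;:\;\mu>0\text{ is a center of }W,\ \ \|W\|_p\ge c\,\|W-\mu\|_p\Big\}.$$

Intuitively, $W$ describes one attribute of the neighbors of a rigid adjustment. The adjustment costs $\mu$, while a neighbor costs $\|W\|_p$.

**Lemma 1.** *We have $\alpha_2(c)=c/\sqrt{c^2-1}$ and $\alpha_1(c)=\alpha_\infty(c)=c/(c-1)$. For $3\le p<\infty$,*
$$\frac c{\sqrt{c^2-1}}\le\alpha_p(c)<\frac c{c-1}.$$

*Proof.* Scale a pair $(W,\mu)$ in Definition 2 so that $\|W\|_p=1$, and let $\rho=\|W-\mu\|_p\le1/c$. The triangle inequality gives $\mu\ge1-1/c$. Equality holds for $p=1$ with (a multiple of) $W$ uniform on $\{c-1,c+1\}$, and for $p=\infty$ with $W$ uniform on $\{c-2,c\}$, using the center $c-1$ in both cases.

For $p=2$, we have $\mu^2=1-\rho^2\ge1-1/c^2$. Conversely, let $p\ge2$, $\mu=\sqrt{c^2-1}$, and let $W$ be uniform on $\{\mu-1,\mu+1\}$. Then $\|W-\mu\|_p=1$ and $\|W\|_p\ge\|W\|_2=c$, so $\alpha_p(c)\ge c/\sqrt{c^2-1}$.

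For the strict inequality, return to a scaled pair. If $\rho=0$, then $\mu=1$. Otherwise $Y=(W-\mu)/\rho$ has $\|Y\|_p=1$, and $\|Y-1\|_p\ge1$ because $\mu$ is a center. By (2), $\|Y+1\|_p\le2-\kappa$, where $\kappa=2-(2^p-1)^{1/p}\in(0,1)$. With $\nu=\min\{\mu,\rho\}$, write
$$W=\nu(Y+1)+(\mu-\nu)+(\rho-\nu)Y.$$
It follows that $1\le\mu+\rho-\kappa\min\{\mu,\rho\}$. The right side increases with $\rho$, so we may replace $\rho$ by $1/c$. Using $\mu\ge1-1/c$, we get $c\mu\ge c-1+\kappa\min\{c-1,1\}$. ∎

For $3\le p<\infty$, we have no closed form, but variables with three values suffice in Definition 2. Indeed, once $\mu=1$ and the support are fixed, maximizing $\mathbb E|W|^p$ is a linear program in the probabilities with three constraints besides nonnegativity.

**Theorem 2.** *Fix $p\in\{1,2,3,\dots\}\cup\{\infty\}$ and a rational $c>1$. Consider $c$-separated instances of DISC with real domains.*

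1. *Approximation within any constant $\alpha<\alpha_p(c)$ is NP-hard. For $p=2$, it is also NP-hard for $\alpha=\alpha_2(c)$.*
2. *For $2\le p<\infty$ and rational $\gamma\in(0,1]$, a feasible adjustment of cost at most $(1+\gamma)\alpha_p(c)\,\mathrm{OPT}$ can be found deterministically in time $(n+1)^{O(\gamma^{-p(p-1)})}$ times a polynomial in the input length. For $p\in\{1,\infty\}$, the nearest tuple achieves the factor $\alpha_p(c)$.*

By Lemma 1, $\alpha_p(c)\to\infty$ as $c\to1$, which gives the following.

**Corollary 3.** *For each of these norms, approximating DISC with real domains within any constant is NP-hard if no separation is assumed.*

With finite domains, hardness needs very few tuples.

**Theorem 4.** *Fix a positive integer $p$, and consider DISC with finite domains.*

1. *The decision problem is NP-complete for every fixed $n\ge1$.*
2. *For every rational $c>1$, approximation within any constant $\alpha<c/(c-1)$ is NP-hard on $c$-separated instances with $n=\eta=2$.*

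### 2.3 Hardness Analysis

We reduce from Independent Set and Partition, both NP-complete [10].

#### 2.3.1 Common Construction

The dataset must be outlier-free. We first show that this can be arranged without creating cheap adjustments.

**Lemma 5.** *Let $P$ be a set of rational tuples, all of norm $N\ge c\varepsilon$, and let $0<\tau\le\varepsilon$. In time polynomial in $\eta$ and the input length, $P$ can be extended to an outlier-free, $c$-separated set $r$ such that $r_\varepsilon(x)\subseteq P$ whenever $\|x\|<N-\tau$.*

*Proof.* Choose $\eta$ distinct positive rationals $\theta_j$ with $\varepsilon-\tau\le\theta_jN\le\varepsilon$. For each $t\in P$, add the tuples $(1+\theta_j)t$. Together with $t$, they form $\eta+1$ tuples at mutual distance at most $\varepsilon$. Each added tuple has norm at least $N+\varepsilon-\tau$, so it is not a neighbor of any $x$ with $\|x\|<N-\tau$. ∎

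Given a graph with vertex set $V$ and an integer $k\le|V|$, it therefore suffices to build $P,\varepsilon,\eta,\tau$ with two properties.

- **(Yes)** If there is an independent set of size $k$, some $x$ with $\alpha\|x\|<N-\tau$ has $\eta$ neighbors in $P$.
- **(No)** Otherwise, no point has $\eta$ neighbors in $P$.

The output of an $\alpha$-approximation then has $\eta$ neighbors in $P$ exactly when the independent set exists.

We encode the graph by signed incidence vectors. Take an integer $d$ larger than the maximum degree. Attach dangling edges, each having one endpoint, until all degrees equal $d$, and let $E$ be the resulting edge set. Define distinct vectors $a_v\in\{0,\pm1\}^E$ as follows. An ordinary edge has entry $+1$ at one endpoint and $-1$ at the other, and a dangling edge has entry $+1$ at its endpoint. All other entries are $0$.

For $J\subseteq V$ of size $k$, let $a_J=\sum_{v\in J}a_v$, and let $e(J)$ be the number of ordinary edges inside $J$. Then
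$$a_J\in\{0,\pm1\}^E\text{ has exactly }kd-2e(J)\text{ nonzero entries.} \tag{3}$$
If $J$ is independent and $v\in J$, then $a_J$ agrees with $a_v$ on the $d$ nonzero entries of $a_v$.

#### 2.3.2 Maximum Norm and Euclidean Norm

**Proposition 6.** *For $p=\infty$, every factor $\alpha<c/(c-1)$ is NP-hard.*

*Proof.* Let $\varepsilon=1$, $\eta=k$ and $\sigma=\min\{1,c-1\}$. Let $P$ consist of the tuples $t_v=(c,(1+\sigma)a_v)$, so that $N=c$. Choose $\tau\in(0,1]$ with $\alpha(c-1)<c-\tau$.

If $J$ is independent, then $x=(c-1,\sigma a_J)$ has norm $c-1$ and is within distance $1$ of each $t_v$, $v\in J$. This gives (Yes). Tuples of adjacent vertices are at distance $2+2\sigma>2$ and have no common neighbor. This gives (No). ∎

**Proposition 7.** *For $p=2$, the factor $\alpha=c/\sqrt{c^2-1}$ is NP-hard.*

*Proof.* By adding isolated vertices and increasing $k$ accordingly, assume $k\ge4$ and $c^2(1-1/k)\ge(c^2+1)/2$. Take $d\ge2/(c^2-1)$, and let $\rho^2=d(1-1/k)$. Choose positive rationals $\varepsilon,h$ with
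$$\rho^2+\frac1{k^2}\le\varepsilon^2<\rho^2+\frac2{k^2},\qquad c^2\varepsilon^2\le h^2+d\le c^2\varepsilon^2+\frac1{k^2}.$$
This is possible with $h\ge1$, since $c^2\varepsilon^2-d\ge d(c^2-1)/2\ge1$. Let $P$ consist of the tuples $t_v=(h,a_v)$, so that $N^2=h^2+d$. Set $\eta=k$ and $\tau=1/(2c\varepsilon k)\le\varepsilon$.

The mean squared distance from any point to the tuples of a $k$-set $J$ is at least that from their centroid. By (3), the latter is
$$d-\|a_J\|^2/k^2=\rho^2+2e(J)/k^2.$$
It exceeds $\varepsilon^2$ if $e(J)\ge1$, which proves (No).

If $J$ is independent, let $x=(h-1/k,\;a_J/k)$. Its squared distance to each $t_v$, $v\in J$, is $\rho^2+1/k^2\le\varepsilon^2$. Moreover,
$$\|x\|^2=N^2-\rho^2-\frac{2h}k+\frac1{k^2}<(c^2-1)\varepsilon^2+\frac4{k^2}-\frac2k\le(c^2-1)\varepsilon^2-\frac1k.$$
Hence $\alpha^2\|x\|^2<c^2\varepsilon^2-1/k\le(c\varepsilon-\tau)^2\le(N-\tau)^2$, which proves (Yes). ∎

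#### 2.3.3 All Finite Exponents

Intuitively, we let most of the distance come from attributes distributed like a nearly extremal $W$, and we encode the graph at a much smaller scale. The danger is that an adjustment selects tuples on which the first group of attributes varies little. That would leave enough slack to ignore the graph. Pairwise independence prevents this for all selections at once.

**Proposition 8.** *For every positive integer $p$, every factor $\alpha<\alpha_p(c)$ is NP-hard.*

*Proof.* We may assume $\alpha\ge1$.

*Step 1: choosing $W$.* We claim that some $W$, with rational values and dyadic probabilities, has a center $\mu>0$ such that $M=\|W\|_p$ and $R=\|W-\mu\|_p$ satisfy
$$M>cR,\qquad M>\alpha\mu. \tag{4}$$
For $p=1$, take $W$ uniform on $\{\mu,\mu+2\}$ with a rational $\mu$ slightly above $c-1$.

For $p\ge2$, start with a pair from Definition 2 whose ratio exceeds $\alpha$. The convex function $y\mapsto\|W-y\|_p$ is larger at $0$ than at $\mu$. Adding a small positive constant to $W$ and $\mu$ therefore strictly increases $M$ and preserves $R$, which gives (4). By strict convexity, the center is unique and depends continuously on the values and probabilities. So we can make these rational and dyadic, respectively.

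Note that $R>0$, since $M>\mu$. Fix a rational $0<\tau\le\min\{1,R\}$ with
$$M>c(R+\tau),\qquad M-\tau>\alpha(\mu+\tau). \tag{5}$$
Let the probabilities of $W$ be multiples of $2^{-b}$, with $b\ge1$. Let $H=\max\{1,\|W\|_\infty\}$, and let $q\ge2$ be the size of the support of $W$. All these numbers are constants, independent of the graph.

*Step 2: the tuples.* Set $\sigma=\tau/|E|$ and $\Gamma=\sigma^p2^{-p-2}k^{-2}$. Let $L$ be the least positive integer with
$$(|E|+1)\,q\,(2H)^p/\sqrt L<\Gamma, \tag{6}$$
and set $\eta=kL$. The number $L$ is polynomially bounded.

For $v\in V$, let $Z_{v,0}$ have the law of $W$. For $e\in E$, let $Z_{v,e}\in\{-\sigma,\sigma\}$ have mean $\sigma a_v[e]$. For each $e\in E\cup\{0\}$, fix a map $Q_{v,e}:\mathbb F_2^b\to\mathbb Q$ that sends the uniform law to the law of $Z_{v,e}$.

Let $h$ be the least multiple of $p$ with $2^h>|V|L$. Give the pairs $(v,\ell)$, for $v\in V$ and $1\le\ell\le L$, distinct nonzero labels $i_{v,\ell}\in\mathbb F_2^h$. Let $\Omega$ be the set of $b\times h$ matrices over $\mathbb F_2$. It has polynomial size $2^{bh}$. The attributes are the pairs $(e,\omega)\in(E\cup\{0\})\times\Omega$, and $P$ consists of the tuples
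$$t_{v,\ell}[e,\omega]=Q_{v,e}(\omega\,i_{v,\ell}).$$

Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Thus, for fixed $e$ and uniform $\omega$, the values $t_{v,\ell}[e,\omega]$ are pairwise independent, with the laws of the $Z_{v,e}$. Since $W$ is not constant, the tuples are distinct.

We measure distances by
$$\|x\|^p=\sum_{e\in E\cup\{0\}}\mathbb E_\omega|x[e,\omega]|^p.$$
This is the $L^p$ norm after multiplying all values by the rational $2^{-bh/p}$. All tuples have the same norm $N$, with $N^p=M^p+\sigma^p|E|$.

*Step 3: the distance threshold.* For a probability vector $w$ on $V$, define
$$\Psi(w)=\sum_{e\in E\cup\{0\}}\ \min_{y\in\mathbb R}\sum_vw_v\,\mathbb E|y-Z_{v,e}|^p .$$
As a sum of minima of linear functions, $\Psi$ is concave.

Let $A(y)$ and $B(y)$ be the even and odd parts of the polynomial $(1+y)^p$. If $\xi\in\{-1,1\}$ has mean $s$, then
$$\mathbb E|y-\xi|^p=A(y)-sB(y)\qquad\text{for }|y|\le1,$$
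and the minimum over $\mathbb R$ is attained in this range. For $s=0$, the minimum is $1$. For $s=\pm1/k$, write it as $1-g$, attained at $\pm y^*$. We have
$$2^{-p-2}k^{-2}\le g\le1/k. \tag{7}$$
The left inequality follows by taking $y=2^{-p-1}/k$, as $A(y)\le1+2^py^2$ and $B(y)\ge y$ on $[0,1]$. The right one follows from $A-B/k=(1-1/k)A+(1-y)^p/k\ge1-1/k$.

Let $w_J$ be uniform on a $k$-set $J$. By (3),
$$\Psi(w_J)=\Psi_0+2\sigma^pg\,e(J),\qquad\text{where }\Psi_0=R^p+\sigma^p(|E|-gkd). \tag{8}$$
Choose a rational $\varepsilon>0$ with $\Psi_0\le\varepsilon^p\le\Psi_0+\Gamma$. This takes polynomial time, since $R^p$ and $1-g$ are minima of convex functions of one variable.

By (7), $\Gamma\le\sigma^pg$ and $gkd\le d\le|E|$. Hence $R^p\le\varepsilon^p\le R^p+\sigma^p|E|\le R^p+\tau^p$. So $\tau\le\varepsilon\le R+\tau$, and (5) gives $N\ge M>c\varepsilon$. Lemma 5 applies.

*Step 4: (Yes).* Let $J$ be independent. Set $x[0,\omega]=\mu$, and $x[e,\omega]=\sigma y^*a_J[e]$ for $e\in E$. For $v\in J$ and every $\ell$,
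$$\|x-t_{v,\ell}\|^p=R^p+\sigma^p\big(|E|-kd+kd\,A(y^*)-d\,B(y^*)\big)=\Psi_0\le\varepsilon^p.$$
Thus $x$ has $kL=\eta$ neighbors in $P$. Also $\|x\|^p\le\mu^p+\tau^p$, so $\alpha\|x\|<N-\tau$ by (5).

*Step 5: (No).* Suppose that no $k$-set is independent, but some $x$ is within $\varepsilon$ of all tuples of a set $S\subseteq P$ of size $\eta$. Clipping the values of $x$ to $[-H,H]$ increases none of these distances, so assume that they lie in this interval.

Let $w_v$ be the fraction of $S$ that comes from $v$. Then $0\le w_v\le1/k$ and $\sum_vw_v=1$. The vertices of this polytope are the $w_J$. Concavity and (8) give $\Psi(w)\ge\Psi_0+2\Gamma$.

For each $e$ and each of its at most $q$ possible values $z$, let $f_{e,z}(\omega)$ be the fraction of $t\in S$ with $t[e,\omega]=z$. Its mean is $\bar f_{e,z}=\sum_vw_v\Pr[Z_{v,e}=z]$. By pairwise independence, its variance is at most $1/\eta$, so $\mathbb E_\omega|f_{e,z}-\bar f_{e,z}|\le1/\sqrt L$. Using (6),
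$$\begin{aligned}
\frac1\eta\sum_{t\in S}\|x-t\|^p&=\sum_e\mathbb E_\omega\sum_zf_{e,z}(\omega)\,|x[e,\omega]-z|^p\\
&>\sum_e\mathbb E_\omega\sum_z\bar f_{e,z}\,|x[e,\omega]-z|^p-\Gamma\\
&\ge\Psi(w)-\Gamma\ \ge\ \Psi_0+\Gamma\ \ge\ \varepsilon^p.
\end{aligned}$$
This contradicts the choice of $S$. ∎

Propositions 6–8 prove Theorem 2(1).

#### 2.3.4 Fixed Number of Tuples

*Proof of Theorem 4.* Take a Partition instance of positive integers $f_1,\dots,f_l$ with sum $2F$, where $F$ is an integer. Compute positive rationals $b_i$ with $f_i\le b_i^p\le f_i+1/(4l)$, and give attribute $i$ the domain $\{0,b_i\}$.

An assignment to these attributes corresponds to the set $I$ of its nonzero positions. Let $\beta(I)=\sum_{i\in I}b_i^p$. If a partition exists, some $I$ has $\max\{\beta(I),\beta(I^c)\}\le F+\frac14$. Otherwise, this maximum is at least $F+1$ for every $I$.

(1) Let $\eta=1$ and $t_1=(b_1,\dots,b_l)$. Choose a rational $\varepsilon=\delta$ with $F+\frac14\le\varepsilon^p<F+1$. Then $t_o=0$ is an outlier. The $p$-th powers of the distances from $I$ to $t_o$ and $t_1$ are $\beta(I)$ and $\beta(I^c)$. So a feasible adjustment of cost at most $\delta$ exists exactly when a partition does.

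For $n>1$, add an attribute that is $0$ in $t_o$ and $t_1$, together with $n-1$ tuples having the values $3\varepsilon,6\varepsilon,\dots$ there and $0$ elsewhere. They are not neighbors of any adjustment of cost at most $\delta$. Membership in NP follows by guessing the adjustment and comparing $p$-th powers.

(2) Fix a positive integer $C$ with $\alpha(c-1+4/C)<c$, and let $K=CF$. Choose a rational $\varepsilon$ with
$$K^p+F+\tfrac14\le\varepsilon^p<K^p+F+1,$$
so that $K<\varepsilon<K+2F$. Add an attribute $0$ with domain $\{0,\,c\varepsilon-K,\,c\varepsilon\}$. Let $r$ consist of
$$t_1=(c\varepsilon,0,\dots,0),\qquad t_2=(c\varepsilon,b_1,\dots,b_l).$$
The instance is $c$-separated. It is outlier-free for $\eta=2$, because $\|t_1-t_2\|^p\le2F+\frac14\le\varepsilon^p$.

An adjustment with $x[0]=0$ is infeasible. One with $x[0]=c\varepsilon$ costs at least $c\varepsilon$. One with $x[0]=c\varepsilon-K$ is feasible exactly when $K^p+\max\{\beta(I),\beta(I^c)\}\le\varepsilon^p$. Thus $\mathrm{OPT}\ge c\varepsilon$ if no partition exists. If one exists, then
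$$\mathrm{OPT}\le c\varepsilon-K+2F\le(c-1)\varepsilon+4F\le(c-1+4/C)\,\varepsilon<c\varepsilon/\alpha.\qquad∎$$

These reductions use numbers written in binary, and the finite domains matter. With real domains, $p=2$ and fixed $n$, the decision problem is in P. To see this, project the adjustment onto the span of $r$, which increases neither its cost nor its distances to $r$. What remains is an existential sentence over the reals with $n$ variables and $n+1$ quadratic polynomials, decidable in polynomial time for fixed $n$ [13].

## 3 THRESHOLD ALGORITHM

The cases $p\in\{1,\infty\}$ of Theorem 2(2) follow from (1) and Lemma 1. In this section, $2\le p<\infty$, and we scale the instance so that $\varepsilon=1$. Let $x^*$ be an optimal adjustment, $S$ a set of $\eta$ of its neighbors, and $z$ the center of a smallest ball enclosing $S$. That ball has radius at most $1$.

Section 3.1 bounds the optimum from below when $x^*$ is close to $z$. Section 3.2 finds a nearly optimal adjustment when it is not. Sections 3.3 and 3.4 combine the two bounds.

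### 3.1 Lower Bound

Intuitively, $z$ is a center of its farthest tuples in every attribute at once. A change of density merges all attributes into one random variable, to which Definition 2 applies.

**Lemma 9.** *We have $N\le\alpha_p(c)\|z\|$.*

*Proof.* The point $z$ minimizes the maximum of the differentiable convex functions $\|x-s\|^p$, $s\in S$. So $0$ is a convex combination of their gradients at $z$. Use its coefficients as the law of a random tuple $s\in S$. Then $z$ minimizes $\mathbb E\|x-s\|^p$, and each $z[j]$ is a center of $s[j]$. Furthermore,
$$\mathbb E\|s-z\|^p\le1,\qquad\mathbb E\|s\|^p\ge N^p\ge c^p.$$

If $z[j]=0$, add a small $\tau>0$ to both $s[j]$ and $z[j]$. Since $0$ was a center of $s[j]$, this does not decrease $\mathbb E|s[j]|^p$. All the stated properties are preserved, and we can let $\tau\to0$ at the end. So assume that every $z[j]$ is nonzero.

Independently of $s$, choose an attribute $j$ with probability $|z[j]|^p/\|z\|^p$. Let $W=\|z\|\,s[j]/z[j]$. For every real $y$,
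$$\mathbb E|W-y|^p=\mathbb E\Big\|s-\frac y{\|z\|}z\Big\|^p.$$
Thus $\mu=\|z\|$ is a center of $W$, with $\|W-\mu\|_p\le1$ and $\|W\|_p\ge N\ge c$. Definition 2 gives $N\le\|W\|_p\le\alpha_p(c)\|z\|$. ∎

### 3.2 Upper Bound

For a sequence of tuples $a_1,\dots,a_k$, define its *weighted center* by
$$\operatorname{ctr}(a_1,\dots,a_k)=\arg\min_x\sum_{i=1}^ki\,\|x-a_i\|^p.$$
For $p=2$, this is a weighted average. In general, it can be approximated attribute by attribute by bisection.

The next lemma says that the weighted center of a short sequence is almost as close to every given tuple as an arbitrary point is. It is a version of the greedy core-set argument [3, 7], proved here in the form that we need.

**Lemma 10.** *Let $\mathcal A$ be a finite nonempty set within distance $D>0$ of a point $u$, and let $T\ge1$ be an integer. The weighted center $x$ of some sequence of at most $T$ elements of $\mathcal A$ satisfies*
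$$\|x-a\|^p\le\|u-a\|^p+17p^2(3D)^p\,T^{-1/(p-1)}\qquad\text{for all }a\in\mathcal A.$$

*Proof.* Let $g_a(x)=\|x-a\|^p-\|u-a\|^p$. Choose $a_1$ arbitrarily. Given $a_1,\dots,a_k$, let $G_k=\sum_{i\le k}i\,g_{a_i}$, and let $x_k=\operatorname{ctr}(a_1,\dots,a_k)$ be its minimizer. Choose $a_{k+1}$ to maximize $g_a(x_k)$ over $\mathcal A$. It suffices to bound
$$\beta=\min_{k\le T}g_{a_{k+1}}(x_k),$$
and we may assume $\beta>0$.

Put $\Phi_k=G_k(x_k)$. Then $\Phi_1\ge-D^p$ and $\Phi_k\le G_k(u)=0$. The latter shows that $x_k$ is within $D$ of some $a_i$, and hence within $3D$ of all of $\mathcal A$. With $\Lambda=p(3D)^{p-1}$, it follows that
$$g_a(x)\ge g_a(x_k)-\Lambda\|x-x_k\|\qquad\text{for all }x\text{ and all }a\in\mathcal A.$$
Apply (2) to $x-a_i$ and $x_k-a_i$, sum with weights $i$, and use $G_k(\frac{x+x_k}2)\ge\Phi_k$. This gives
$$G_k(x)\ge\Phi_k+2^{-p}k(k+1)\|x-x_k\|^p.$$
For $k\le T$ and $\lambda=\|x_{k+1}-x_k\|$, the two inequalities yield
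$$\Phi_{k+1}\ge\Phi_k+(k+1)\big(\beta-\Lambda\lambda+2^{-p}k\lambda^p\big).$$

The quantity $\Lambda\lambda-2^{-p}k\lambda^p$ is positive only if $\lambda^{p-1}<2^p\Lambda/k$. It is therefore at most
$$(2\Lambda)^{p/(p-1)}k^{-1/(p-1)}\le4p^2(3D)^pk^{-1/(p-1)}.$$
Now sum over $k=1,\dots,T$, using $\sum_k(k+1)\ge T^2/2$ and $(k+1)k^{-1/(p-1)}\le2T^{1-1/(p-1)}$. We obtain
$$0\ge\Phi_{T+1}\ge-D^p+\beta T^2/2-8p^2(3D)^p\,T^{2-1/(p-1)}.$$
Hence $\beta\le2D^p/T^2+16p^2(3D)^pT^{-1/(p-1)}\le17p^2(3D)^pT^{-1/(p-1)}$. ∎

The error in Lemma 10 could violate the distance constraints. When $x^*$ is far from $z$, we can first move inward to create enough slack. For $\theta\in(0,1]$, set
$$T(\theta)=\Big\lceil\big(34p^2(9c^2)^p/\theta^p\big)^{p-1}\Big\rceil.$$

**Proposition 11.** *Suppose that $N\le2c^2$ and $\|x^*-z\|\ge2\theta$. Then some sequence of at most $T(\theta)$ tuples of $r\cup\{t_o\}$ has the following property. Every point within $\theta^p/(2p)$ of its weighted center is feasible and costs at most $\mathrm{OPT}+3\theta$.*

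*Proof.* Let $x'$ be the point of the segment from $x^*$ to $z$ at distance $2\theta$ from $x^*$, and let $u=(x^*+x')/2$. By convexity, $x'$ is within distance $1$ of all of $S$. By (2),
$$\|u-s\|^p\le1-\theta^p\qquad\text{for all }s\in S.$$
Also $\|u\|\le\mathrm{OPT}+\theta\le3c^2$.

Apply Lemma 10 with $\mathcal A=S\cup\{t_o\}$, $D=3c^2$ and $T=T(\theta)$. The error is at most $\theta^p/2$. The resulting weighted center $x$ satisfies $\|x\|\le\|u\|+\theta\le\mathrm{OPT}+2\theta$, and
$$\|x-s\|\le(1-\theta^p/2)^{1/p}\le1-\theta^p/(2p)\qquad\text{for all }s\in S.$$
A further move by at most $\theta^p/(2p)\le\theta$ keeps all of $S$ as neighbors and adds at most $\theta$ to the cost. ∎

### 3.3 Approximation with Bounds

The algorithm does not know $S$, or which of the two bounds applies. It tries all short sequences and keeps the nearest tuple as a fallback.

**Algorithm 1.** *Input:* a $c$-separated instance with $t_o=0$ and $\varepsilon=1$, and an accuracy $\gamma$.

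1. Let $\hat x$ be a tuple of $r$ nearest to $t_o$. If $\|\hat x\|\ge2c^2$, return $\hat x$.
2. Set $\theta=\min\{1,\gamma(c-1)/3\}$.
3. For each nonempty sequence of at most $T(\theta)$ tuples of $r\cup\{t_o\}$, with repetitions allowed:
   - compute a rational point $x$ within $\theta^p/(2p)$ of its weighted center;
   - if $|r_\varepsilon(x)|\ge\eta$ and $\|x\|<\|\hat x\|$, set $\hat x:=x$.
4. Return $\hat x$.

**Example 2** (Example 1 continued). *In case (a), the sequence $(t_1,t_2,t_2,t_1,t_o,t_o,t_o)$ has weighted center $(\frac5{14},0)$. It is feasible and costs about $0.357$, against the optimum $0.339$ and the fallback $1.25$. In case (b), the optimum is $z$ itself, and Lemma 9 holds with equality.*

### 3.4 Approximation Performance

**Proposition 12.** *Algorithm 1 returns a feasible adjustment of cost at most $(1+\gamma)\alpha_p(c)\,\mathrm{OPT}$, within the time stated in Theorem 2(2).*

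*Proof.* The tuple $\hat x$ is feasible throughout, and all tests are exact comparisons of rational $p$-th powers. If the algorithm stops in Line 1, then (1) and Lemma 1 give
$$\frac N{\mathrm{OPT}}\le\frac1{1-1/(2c^2)}\le\frac1{\sqrt{1-1/c^2}}\le\alpha_p(c).$$
Otherwise there are two cases.

- If $\|x^*-z\|<2\theta$, Lemma 9 gives $\|\hat x\|\le N\le\alpha_p(c)(\mathrm{OPT}+2\theta)$.
- If $\|x^*-z\|\ge2\theta$, Proposition 11 gives $\|\hat x\|\le\mathrm{OPT}+3\theta$.

In both cases the claim follows from $3\theta\le\gamma(c-1)\le\gamma\,\mathrm{OPT}$.

For fixed $p$ and $c$, we have $T(\theta)=O(\gamma^{-p(p-1)})$. There are at most $(n+1)^{T(\theta)+1}$ sequences. Each is processed in time polynomial in $T(\theta)$ and the input length. ∎

This completes the proof of Theorem 2.

## 4 RELATED WORK

**Outlier Saving.** The closest work is [15]. It introduces DISC, proves NP-completeness, and derives the bounds in (1) and the factor $c/(c-1)$. Substituting an existing tuple for an outlier goes back to DORC [16]. Our results show that the factor of [15] is optimal for finite domains with finite $p$, and for real domains under $L^1$ and $L^\infty$, unless $\mathrm P=\mathrm{NP}$. For real domains under the other norms considered, Algorithm 1 improves it.

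**Counterfactual Explanations.** ExDBSCAN [12] generates valid adjustments that move a point into a DBSCAN cluster, where one neighboring core point suffices. Barceló et al. [4] study the exact complexity of counterfactuals for nearest neighbor classifiers. Artelt et al. [2] prove inapproximability for several models, including nearest neighbor models. The feasible sets in these works differ from that of DISC, which requires $\eta$ neighbors within a fixed radius.

**Enclosing Balls.** Ben-David et al. [5] show that finding a densest ball is hard to approximate, but becomes tractable with a margin. Shenmaier [14] proves strong NP-hardness and gives an approximation scheme for the smallest ball enclosing $k$ points. These problems optimize the number of points or the radius. In DISC both are hard constraints, and the displacement of the center is optimized. Encoding a graph by incidence vectors is a known device for such problems (see [14]), and the pairwise independent family in Proposition 8 is standard [11]. Our reduction combines them to realize any nearly extremal $W$ of Definition 2.

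**Dimension-Free Convexity.** The idea behind Lemma 10, and the enumeration of short sequences, come from core-sets and the Frank–Wolfe method [3, 7]. Related statements are the no-dimension Helly theorems of Adiprasito et al. [1] and Ivanov [8]. The quantity $\alpha_p(c)$ is akin to the moduli of Ivanov and Martini [9], which measure the hypotenuse of a right triangle in a normed space. The new point here is that such a quantity is the exact boundary between efficient approximation and NP-hardness for DISC.

## 5 CONCLUSION

We have strengthened the NP-hardness of outlier saving to matching upper and lower bounds on its approximability. For real-valued attributes and $c$-separated outliers, the threshold is $\alpha_p(c)$ for every positive integer $p$ and for $p=\infty$. In the Euclidean case it equals $c/\sqrt{c^2-1}$. For finite domains and finite $p$, one tuple already makes the problem NP-complete, and two tuples rule out any factor below $c/(c-1)$ unless $\mathrm P=\mathrm{NP}$. Algorithm 1 is meant to locate the threshold: its exponent is large, and we have not evaluated it experimentally. We leave open the best dependence of the running time on $\gamma$, and whether the factor $\alpha_p(c)$ itself is achievable for $3\le p<\infty$.
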